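\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,breaklinks]{hyperref}

\numberwithin{equation}{section}
\setlist{itemsep=3pt,parsep=0pt,topsep=2pt}

\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

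\title{Scoring Rules for Information Acquisition\\ When Constant Absolute Risk Aversion Is Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounded scoring rule that best rewards costly research depends on the forecaster's risk aversion. We ask how much of this reward can be kept when the coefficient of constant absolute risk aversion is private and may be any nonnegative number. Payments are deterministic and lie in \([0,1]\), the prior is known, and one menu of bets must serve every coefficient and every signal. With two states, we solve the problem exactly. If the less likely state has probability \(\pi\), the largest fraction of the known-coefficient optimal incentive that a menu can guarantee is \(\pi/(1-\pi)\). An explicit menu attains it. Among menus with a positive guarantee, this menu is best for every coefficient and every signal simultaneously. Unless the prior is uniform, countable menus and rules that are proper for all coefficients guarantee nothing. The construction rests on an entropy condition: for almost every coefficient, all bets that are optimal at the prior tilt it by the same relative entropy. With any finite number of states, the same construction guarantees at least half the smallest prior probability.
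\end{abstract}

\section{Introduction}
A firm wants to know whether a supplier will default and hires an analyst to find out. Research is costly and cannot be monitored, so the firm pays according to the analyst's forecast and the eventual outcome. Such a scoring rule is in effect a menu of bets, one for each forecast. The analyst does the research if it improves the choice of bet by enough to cover its cost.

For a risk-neutral analyst and bounded payments, \citet{Li2022} find the menu that makes this improvement largest. With two states it consists of two bets, one on each state, between which an uninformed analyst is indifferent. Any evidence breaks the tie, so even weak evidence earns a reward proportional to its strength. \citet{LiuSaona2026} solve the problem for an analyst with a known coefficient \(\theta\) of constant absolute risk aversion (CARA). Their binary solution is again a tie between two bets. It does not depend on the signal, but it does depend on \(\theta\).

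The firm is unlikely to know \(\theta\), and a tie is fragile. Unless the states are equally likely, an analyst with a slightly different coefficient strictly prefers one of the two bets, and weak evidence is then worthless. Insisting on truthful reports from every type does not help. \citet[Theorem~3.3]{LiuSaona2026} show that a binary rule that is proper for all \(\theta\) can, at interior beliefs, reward only the answer to which state is more likely.

When \(\theta\) is private, however, properness is a real restriction. The firm may let analysts with the same belief and different coefficients take different bets. This leads to two questions.
\begin{enumerate}
\item Can a single menu keep every type of uninformed analyst at a tie?
\item If so, which such menu is best, and how does it compare with what the firm could offer if it knew \(\theta\)?
\end{enumerate}

Three lines of work bear on these questions. The first concerns elicitation under unknown risk preferences. Deterministic payments cannot elicit exact probabilities from all risk types \citep{Lambert2011,Schlag2013}, although lotteries can \citep{Schlag2013,HossainOkui2013}. \citet{Peysakhovich2012} describe how risk aversion distorts reports, and \citet{Offerman2009} correct such distortions. \citet{Chambers2019} give a two-step procedure in which a CARA agent reveals both the coefficient and the belief. These papers study the report of an agent who already holds a belief. We study the reward for improving that belief.

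The second line optimises this reward. Besides the two papers above, which are the closest to ours, \citet{ChenYu2021} design rules that are robust to uncertainty about the signal, for a risk-neutral agent. \citet{WhitmeyerZhang2022} and \citet{Wu2024} allow risk aversion with known utility. To our knowledge, the bounded design problem has not been studied with a private coefficient.

The third line concerns the value of small amounts of information. \citet{RadnerStiglitz1984} and \citet{ChadeSchlee2002} give conditions under which its marginal value is zero. \citet{DeLaraGossner2020} show that information that breaks a tie at the prior has first-order value. We use their observation. Our task is to arrange a tie for a continuum of utility functions at once.

\paragraph{Main results.}
Throughout, payments are deterministic and lie in \([0,1]\), the agent has CARA utility, and \(\pi\) is the smallest prior probability of a state. The \emph{guarantee} of a menu is the worst ratio, over all \(\theta\geq0\) and all informative signals, of its acquisition incentive to the optimal incentive for that \(\theta\) and signal.

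We first show that ties are tightly constrained. For almost every type, all bets that are optimal at the prior have risk-adjusted probabilities at the same relative entropy from the prior (Proposition~\ref{Entropy}). We then construct a menu \(M^*\) in which every bet compatible with this condition is available (Theorem~\ref{Sphere}). It is easy to describe. Take the bet with mean \(1/2\) that pays \(1\) in a least likely state and a constant elsewhere. Offer every bet that no uninformed type strictly prefers to it.

With two states, \(M^*\) gives every type, under every signal, at least the incentive of any menu with a positive guarantee (Theorem~\ref{Dominance}). Within this class there is thus no trade-off between types. The guarantee of \(M^*\), and hence the best possible guarantee, is exactly the prior odds \(\pi/(1-\pi)\) (Theorem~\ref{Price}). If \(\pi<1/2\), every countable menu has guarantee zero (Corollary~\ref{Countable}). With any finite number of states, \(M^*\) has guarantee at least \(\pi/2\) (Theorem~\ref{Multi}). We do not determine the best guarantee for three or more states.

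Section~\ref{sec:prelim} gives the model and an example, and Section~\ref{sec:prior} constructs the menu. Sections~\ref{sec:binary} and~\ref{sec:multi} treat binary and nonbinary states. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Environment and Timing}
The state lies in a finite set \(\X\) with at least two elements, and the prior \(p\) has full support. We label a least likely state \(1\) and write \(\pi=p_1\leq1/2\). A signal is described by the distribution \(F\) of the posterior \(Q\), where \(\E[Q]=p\). It is informative if \(\Pr(Q\neq p)>0\).

A \emph{bet} is a vector \(z\in[0,1]^\X\) of payments, and a \emph{menu} is a nonempty compact set of bets. The principal announces a menu. The agent, who knows their type \(\theta\geq0\) and \(F\), decides whether to pay a fixed cost to observe the signal, and then picks a bet. A scoring rule that asks for both the type and the belief defines a menu, namely the closure of its set of payment vectors. Conversely, every menu can be implemented by such a rule with truthful reports.

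\subsection{Preferences and Tilted Beliefs}
Type \(\theta>0\) values a random payment \(W\) at \(\CE_\theta(W)=-\theta^{-1}\log\E[e^{-\theta W}]\), and \(\CE_0(W)=\E[W]\). For \(z\in\mathbb R^\X\), let \(U_\theta(q,z)\) be the certainty equivalent of \(z\) under belief \(q\). The \emph{tilted belief} \(q^{\theta,z}\) is the distribution proportional to \(q_xe^{-\theta z_x}\).

We write \(\KL\) for relative entropy and \(\kl(\cdot\|\cdot)\) for the relative entropy between two Bernoulli distributions. Direct calculation gives the standard identities
\begin{gather}
\theta\,r\cdot z+\KL(r\|q)=\theta U_\theta(q,z)+\KL(r\|q^{\theta,z}),
\label{eq:gibbs}\\
\frac{\partial U_\theta(p,z)}{\partial\theta}=-\frac{\KL(p^{\theta,z}\|p)}{\theta^2},
\qquad
\KL(p^{\theta,z}\|p)=\int_0^\theta s\Var_{p^{s,z}}(z)\,ds,
\label{eq:derivative}
\end{gather}
where \(r\) is any distribution supported within the support of \(q\). In particular, the certainty equivalent of a payment in \([0,1]\) is \(\frac18\)-Lipschitz in \(\theta\).

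\subsection{Acquisition Incentives and Guarantees}
Let \(c_M(\theta)=\max_{z\in M}U_\theta(p,z)\) be the value of menu \(M\) to an uninformed agent. The highest cost that type \(\theta\) will pay for the signal is
\[
\I_\theta(M,F)=\CE_\theta\Bigl(\max_{z\in M}U_\theta(Q,z)\Bigr)-c_M(\theta).
\]
For \(\theta>0\), this can be written as
\begin{equation}
e^{-\theta\I_\theta(M,F)}=\E[G_M(Q)],
\qquad
G_M(q):=\min_{z\in M}\sum_xq_xe^{\theta(c_M(\theta)-z_x)}.
\label{eq:loss}
\end{equation}
A principal who knows \(\theta\) and \(F\) can obtain \(\OPT_\theta(F)=\sup_M\I_\theta(M,F)\), which is positive when \(F\) is informative. By the Lipschitz bound, \(\I_\theta\to\I_0\) uniformly over menus as \(\theta\to0^+\), so \(\OPT_\theta\to\OPT_0\).

\begin{definition}[Responsiveness and guarantee]
For a menu \(M\), let
\[
R_\theta(M)=\inf_{F}\frac{\I_\theta(M,F)}{\OPT_\theta(F)},
\]
where \(F\) ranges over informative signals with prior \(p\). The menu is \emph{responsive} at \(\theta\) if \(R_\theta(M)>0\). Its \emph{guarantee} is \(R(M)=\inf_{\theta\geq0}R_\theta(M)\).
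\end{definition}

For a belief \(q\), write \(\ell_x=q_x/p_x\). We summarise a signal by
\[
\tau=\E\Bigl[\min_x Q_x/p_x\Bigr],
\]
which is \(0\) for a fully revealing signal and is less than \(1\) exactly when the signal is informative. With two states, substituting the optimal coefficients of \citet[Proposition~3.5]{LiuSaona2026} into their objective gives, for \(\theta>0\),
\begin{equation}
e^{-\theta\OPT_\theta(F)}=\tau+(1-\tau)\nu,
\qquad
\nu:=\frac1{1-\pi+\pi e^\theta}.
\label{eq:opt}
\end{equation}
In the limit, \(\OPT_0(F)=\pi(1-\tau)\). Their rule attains this value for all \(F\) at once, so the ratio would be \(1\) in the binary model if \(\theta\) were known.

\subsection{A Binary-State Example}
Let \(\X=\{0,1\}\) and \(\pi=1/4\), and write bets as \((z_0,z_1)\). Suppose that the signal moves the probability of state \(1\) to \(0.2\) or \(0.3\), with equal chances. The menu \(\{(1,0),(2/3,1)\}\) is optimal for a risk-neutral agent. Type \(\theta=3/2\) takes its second bet at every belief above \(0.16\), and so would pay nothing for the signal. A menu tailored to this type gives an incentive of about \(0.043\).

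Our menu contains \(b=(1/3,1)\). For the risk-neutral type, \(b\) ties with \((2/3,0)\). For type \(3/2\), it ties with a safer bet on state \(0\), approximately \((0.610,0.115)\), and this pair alone gives an incentive above \(0.027\). Every other type has its own partner for \(b\), and no uninformed type gains by taking the partner of another.

\section{Bets Chosen at the Prior}
\label{sec:prior}
The results of this section hold for any finite number of states.

\subsection{An Entropy Condition}
If two bets tie for one type, the bet whose value falls faster in \(\theta\) is strictly better for slightly lower types, and the other is strictly better for slightly higher types. This creates a kink in \(c_M\), and kinks are rare. The argument is the usual envelope argument \citep{MilgromSegal2002}.

\begin{proposition}[Entropy condition]
\label{Entropy}
For every menu \(M\), the function \(c_M\) is Lipschitz. At each \(\theta>0\) where it is differentiable, every bet \(z\in M\) that is optimal at the prior satisfies
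\[
\KL(p^{\theta,z}\|p)=-\theta^2c_M'(\theta).
\]
\end{proposition}

\begin{proof}
The function \(c_M\) is a maximum of \(\frac18\)-Lipschitz functions. The difference \(c_M(s)-U_s(p,z)\) is nonnegative and vanishes at \(s=\theta\), so its derivative there is zero. Now apply \eqref{eq:derivative}.
\end{proof}

\subsection{The Benchmark Menu}
Define the \emph{benchmark bet} \(b\) by
\[
w:=\frac1{2(1-\pi)}\in\Bigl(\frac12,1\Bigr],
\qquad b_1=1,\qquad b_x=1-w\quad(x\neq1).
\]
Its mean is \(1/2\). Let \(c^*(\theta)=U_\theta(p,b)\), and define
\begin{equation}
M^*=\bigl\{z\in[0,1]^\X \bigm| U_\theta(p,z)\leq c^*(\theta)\text{ for all }\theta\geq0\bigr\}.
\label{eq:menu}
\end{equation}
This set is compact and contains \(b\), so \(c_{M^*}=c^*\). It adapts the betting mechanisms of \citet{Li2022} and \citet{LiuSaona2026}, which impose one bound at the prior, by imposing one bound for each type.

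We use the following notation throughout:
\[
Z(t)=1-\pi+\pi e^{-t},\qquad
y(\theta)=\frac{e^{-\theta w}}{Z(\theta w)},\qquad
\kappa(\theta)=\kl\bigl(\pi y(\theta)\,\|\,\pi\bigr),\qquad
\mu(\theta)=1-w+w\pi y(\theta).
\]
The tilted belief \(p^{\theta,b}\) gives state \(1\) probability \(\pi y(\theta)\), has relative entropy \(\kappa(\theta)\) from \(p\), and gives \(b\) the mean \(\mu(\theta)\in[0,1/2]\). The function \(y\) decreases from \(y(0)=1\), and
\begin{equation}
\theta c^*(\theta)=\theta(1-w)-\log Z(\theta w),\qquad
y(\theta)=e^{\theta c^*(\theta)-\theta},\qquad
\frac{d}{d\theta}\bigl[\theta c^*(\theta)\bigr]=\mu(\theta).
\label{eq:benchmark}
\end{equation}

By Proposition~\ref{Entropy}, a bet in \(M^*\) can tie with \(b\) for type \(\theta>0\) only if its tilted belief has relative entropy \(\kappa(\theta)\). Every such tilted belief in fact occurs. The proof counts zeros, as in the theory of Chebyshev systems \citep{KarlinStudden1966}. It uses Descartes' rule for exponential sums \citep[Part~V, Problem~77]{PolyaSzego1976}: if \(v_1<\dots<v_n\) and the \(d_j\) are not all zero, then \(\sum_jd_je^{-sv_j}\) has no more real zeros, counted with multiplicity, than \((d_1,\dots,d_n)\) has sign changes.

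\begin{theorem}[Ties in the benchmark menu]
\label{Sphere}
Let \(\theta>0\), and let \(r\) be any distribution with \(\KL(r\|p)=\kappa(\theta)\). Then \(r\) has full support, and
\[
z_x=c^*(\theta)-\frac1\theta\log\frac{r_x}{p_x}
\]
defines a bet in \(M^*\). It satisfies \(U_\theta(p,z)=c^*(\theta)\), \(p^{\theta,z}=r\) and \(r\cdot z=\mu(\theta)\).
\end{theorem}

\begin{proof}
\emph{Upper payment bound.}
Write \(y=y(\theta)\). The function \(P\mapsto\kl(yP\|P)\) is convex, nonnegative and zero at \(0\), so it is nondecreasing. If \(r_x<yp_x\) for some \(x\), then
\[
\KL(r\|p)\geq\kl(r_x\|p_x)>\kl(yp_x\|p_x)\geq\kl(y\pi\|\pi)=\kappa(\theta),
\]
a contradiction. Hence \(r_x\geq yp_x>0\), and \(z_x\leq1\) by \eqref{eq:benchmark}. The identities \(U_\theta(p,z)=c^*(\theta)\) and \(p^{\theta,z}=r\) are immediate. Applying \eqref{eq:gibbs} to \(z\) and to \(b\) gives \(r\cdot z=c^*(\theta)-\kappa(\theta)/\theta=\mu(\theta)\).

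\medskip\noindent\emph{The other types.}
Let \(f(s)=\sum_xp_x(e^{-sz_x}-e^{-sb_x})\). Then \(f(0)=0\), and the identities just proved give \(f(\theta)=f'(\theta)=0\). We show that \(f\geq0\) on \([0,\infty)\), and may assume \(f\not\equiv0\).

Collect terms with equal payments and order them by payment. A coefficient can be negative only at \(1-w\) or at \(1\), and no payment exceeds \(1\). There are therefore at most three sign changes, and three require the pattern \(+,-,+,-\). We have found three zeros, so this pattern occurs, the zero at \(\theta\) is exactly double, and there are no further zeros. The smallest payment has a positive coefficient, so \(f(s)>0\) for large \(s\). Thus \(f\geq0\) on \([0,\infty)\). It follows that \(U_s(p,z)\leq c^*(s)\) for all \(s>0\), and by continuity \(p\cdot z\leq1/2\).

\medskip\noindent\emph{Lower payment bound.}
The bet \(\bar b=\mathbf 1-b\) pays \(0\) in state \(1\) and \(w\) elsewhere. It has the same mean and variance as \(b\), so its function \(f\) has a triple zero at \(0\). The preceding argument then gives \(U_\theta(p,\bar b)\leq c^*(\theta)\).

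Write \(e^{-\theta v}=g(v)+h(v)\), where \(g\) is the tangent line at \(v=w\). Then \(g\) is decreasing, \(h\geq0\), \(h(w)=0\), and \(h\) is strictly decreasing on \((-\infty,w]\). If some \(z_x\) were negative, we would have
\[
\sum_xp_xe^{-\theta z_x}=g(p\cdot z)+\sum_xp_xh(z_x)>g(\tfrac12)+\pi h(0)=\sum_xp_xe^{-\theta\bar b_x}.
\]
This gives \(U_\theta(p,z)<U_\theta(p,\bar b)\leq c^*(\theta)\), a contradiction.
\end{proof}

\subsection{Bets Against a Single State}
Fix a state \(x\) and let \(P=p_x\in[\pi,1-\pi]\). For \(s>0\), we have \(\kappa(s)<-\log(1-\pi)\leq-\log P\). Hence there is a unique \(\rho(s)\in(P,1)\) with \(\kl(\rho(s)\|P)=\kappa(s)\). Apply Theorem~\ref{Sphere} to type \(s\) and to the distribution that gives \(x\) probability \(\rho(s)\) and is proportional to \(p\) elsewhere. We obtain a bet \(a(s)\in M^*\) that is constant outside \(x\) and pays
\[
\alpha(s)=\frac{\logit\rho(s)-\logit P}{s}
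\]
less in state \(x\), where \(\logit v=\log(v/(1-v))\).

By \eqref{eq:derivative}, as \(s\to0^+\) the mean and variance of \(a(s)\) under \(p\) converge to those of \(b\). The family therefore extends continuously to a bet \(a(0)\in M^*\) with mean \(1/2\), where
\[
\rho(0)=P,\qquad\alpha(0)=w\sqrt{\frac{\pi(1-\pi)}{P(1-P)}}.
\]
For every \(s\geq0\), the bet \(a(s)\) has mean \(\mu(s)\) under any belief that gives \(x\) probability \(\rho(s)\).

\begin{lemma}
\label{Against}
\begin{enumerate}[label=(\roman*)]
\item For every \(s\geq0\), \(\rho(s)-P\geq\pi(1-y(s))\).
\item Let \(\theta>0\), and let \(q\) be a belief with \(u:=\logit P-\logit q_x\in[0,\theta\alpha(0)]\). There is an \(s\in[0,\theta]\) with \((\theta-s)\alpha(s)=u\). For any such \(s\), the tilted belief \(q^{\theta,a(s)}\) gives \(x\) probability \(\rho(s)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functions \(h\mapsto\kl(P+h\|P)\) and \(h\mapsto\kl(\pi-h\|\pi)\) vanish at \(0\) together with their first derivatives. Their second derivatives are \(1/(v(1-v))\), evaluated at \(v=P+h\) and \(v=\pi-h\) respectively. For \(0\leq h<\pi\), we have \(\pi-h\leq P+h\leq1-(\pi-h)\), so the first function is at most the second. Take \(h=\pi(1-y(s))\).

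(ii) Existence follows from the intermediate value theorem. The tilted log odds of \(x\) are
\[
\logit q_x+\theta\alpha(s)=\logit P+s\alpha(s)=\logit\rho(s).\qedhere
\]
\end{proof}

\section{Menus with Binary States}
\label{sec:binary}
Let \(\X=\{0,1\}\), so that \(p=(1-\pi,\pi)\). In this section, \(a(s)\) denotes the bets against state \(1\), and \(a(0)=(w,0)\). Every \(z\in M^*\) has mean at most \(1/2\) and nonnegative payments, so \(z_0\leq w\). In particular, \(\alpha(s)\leq w=\alpha(0)\).

\subsection{Characterisation of Responsive Menus}
The next statement is the version for our objective of the link between ties and first-order value in \citet{DeLaraGossner2020}.

\begin{proposition}[Responsiveness]
\label{Responsive}
With two states, a menu is responsive at \(\theta>0\) if and only if type \(\theta\) has at least two optimal bets at the prior.
\end{proposition}

\begin{proof}
By \eqref{eq:opt}, \((1-\tau)(1-\nu)\leq\theta\OPT_\theta(F)\leq(1-\tau)\log(1/\nu)\).

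\medskip\noindent\emph{Only if.}
If the optimal bet is unique, \(G_M\) is differentiable at \(p\), being a minimum of linear functions over a compact set with a unique minimiser. For equally likely posteriors \(\pi\pm\varepsilon\), \eqref{eq:loss} gives \(\I_\theta(M,F)=o(\varepsilon)\), whereas \(1-\tau\) is proportional to \(\varepsilon\).

\medskip\noindent\emph{If.}
Let \(A\) and \(A'\) be the vectors \(e^{\theta(c_M(\theta)-z_x)}\) of two distinct optimal bets, labelled so that \(A_1>A_1'\). Since \(p\cdot A=p\cdot A'=1\), we have \(q\cdot(A'-A)=\pi(A_1-A_1')(\ell_0-\ell_1)\). Also, \(\E[(\ell_0-\ell_1)^+]=1-\tau\). Choosing between these two bets gives \(\E[G_M(Q)]\leq1-\pi(A_1-A_1')(1-\tau)\). Hence \(\theta\I_\theta(M,F)\geq\pi(A_1-A_1')(1-\tau)\).
\end{proof}

\begin{corollary}
\label{Countable}
With two states and \(\pi<1/2\), every countable menu has guarantee zero. So does every scoring rule with payments in \([0,1]\) that is proper for all \(\theta>0\).
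\end{corollary}

\begin{proof}
Distinct bets have distinct payment distributions under \(p\), so by Descartes' rule they tie for only finitely many types. A countable menu is thus responsive at only countably many types. A rule that is proper for all \(\theta>0\) has at most four payment vectors \citep[Theorem~3.3]{LiuSaona2026}.
\end{proof}

\subsection{A Menu That Is Best for Every Type}
\begin{theorem}[Simultaneous optimality]
\label{Dominance}
Suppose there are two states. Let \(\theta\geq0\), and let \(M\) be responsive at almost every type in \((0,\theta)\). Then
\[
\I_\theta(M,F)\leq\I_\theta(M^*,F)\qquad\text{for every signal }F.
\]
\end{theorem}

The idea is as follows. For types near zero, the entropy condition forces the two tied bets to have nearly equal variance. Their stakes can be largest when their common mean is \(1/2\). Higher types choose weakly smaller stakes, and \(M^*\) lets them keep the whole stake on the less likely state.

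We first reduce the comparison to one variable. For \(\theta>0\) and \(\omega\in[0,1]\), define
\begin{align*}
\gamma_M(\omega)&=e^{\theta c_M(\theta)}\min_{z\in M}\bigl[(1-\pi)e^{-\theta z_0}+\pi\omega e^{-\theta z_1}\bigr],\\
\Gamma_M(\omega)&=\gamma_M(\omega)+(1-\omega)\pi e^{\theta c_M(\theta)-\theta}.
\end{align*}
Both functions are concave and equal \(1\) at \(\omega=1\). For \(M=M^*\) we display the type instead of the menu, so that \(\Gamma_\theta(\omega)=\gamma_\theta(\omega)+(1-\omega)\pi y(\theta)\).

\begin{lemma}
\label{Reduction}
For every menu \(M\), signal \(F\) and \(\theta>0\),
\[
e^{-\theta\I_\theta(M,F)}\geq\E\bigl[\ell_0\,\Gamma_M(\min\{1,\ell_1/\ell_0\})\bigr],
\]
with equality if \(M=M^*\). The integrand is taken to be zero when \(\ell_0=0\).
\end{lemma}

\begin{proof}
Let \(C=\pi e^{\theta c_M(\theta)-\theta}\). Since \(\E[\ell_0]=\E[\ell_1]=1\), we may replace \(G_M(q)\) in \eqref{eq:loss} by \(G_M(q)+C(\ell_0-\ell_1)\). If \(\ell_1<\ell_0\), this equals \(\ell_0\Gamma_M(\ell_1/\ell_0)\). Otherwise, with \(A_x=e^{\theta(c_M(\theta)-z_x)}\), it equals
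\[
\min_{z\in M}\bigl[\ell_0\,p\cdot A+(\ell_1-\ell_0)(\pi A_1-C)\bigr]\geq\ell_0,
\]
because \(p\cdot A\geq1\) and \(z_1\leq1\). In \(M^*\), the bet \(b\) attains equality.
\end{proof}

The second lemma shows that an agent who receives evidence against state \(1\) takes the bet that a less risk-averse type would take at the prior.

\begin{lemma}
\label{Reply}
Let \(\theta>0\).
\begin{enumerate}[label=(\roman*)]
\item Suppose \(\omega=e^{-u}\) with \(0\leq u\leq\theta w\), and choose \(s\in[0,\theta]\) with \((\theta-s)\alpha(s)=u\). Then \(a(s)\) attains \(\gamma_\theta(\omega)\), and
\begin{equation}
\log\gamma_\theta(\omega)=\theta c^*(\theta)-sc^*(s)-(\theta-s)a_0(s).
\label{eq:gamma}
\end{equation}
Moreover, every \(z\in\mathbb R^2\) satisfies
\begin{equation}
(1-\pi)e^{-\theta z_0}+\pi\omega e^{-\theta z_1}
\geq\gamma_\theta(\omega)\,e^{-\theta c^*(\theta)}\,e^{\theta(c^*(s)-U_s(p,z))}.
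\label{eq:certificate}
\end{equation}
\item On \([0,e^{-\theta w}]\), the bet \(a(0)\) attains \(\gamma_\theta\), which is therefore affine there.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write \(a=a(s)\) and \(r=(1-\rho(s),\rho(s))\), and let \(B(z)\) be the left-hand side of \eqref{eq:certificate}. By Lemma~\ref{Against}(ii), the two terms of \(B(a)\) are proportional to \(r\). Hence
\[
\frac{B(z)}{B(a)}=e^{-\theta U_\theta(r,z-a)}\geq e^{-\theta U_s(r,z-a)}=e^{\theta(c^*(s)-U_s(p,z))}.
\]
The inequality uses \(s\leq\theta\), and the last equality uses \(r=p^{s,a}\) and \(U_s(p,a)=c^*(s)\). For \(z\in M^*\) the last expression is at least \(1\), so \(a\) is a minimiser and \eqref{eq:certificate} follows. Finally, \(B(a)=(1-\pi)e^{-\theta a_0}/r_0\) and \(r_0=(1-\pi)e^{s(c^*(s)-a_0)}\), which give \eqref{eq:gamma}.

(ii) The bet \(a(0)\) is a minimiser at \(\omega=e^{-\theta w}\) by (i), and at \(\omega=0\) because \(z_0\leq w\) on \(M^*\). The objective is affine in \(\omega\), so \(a(0)\) is also a minimiser in between.
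\end{proof}

\begin{proof}[Proof of Theorem~\ref{Dominance}]
For \(\theta=0\), the bets \(b\) and \(a(0)\) already give the incentive \(\pi(1-\tau)=\OPT_0(F)\). Now let \(\theta>0\). By Lemma~\ref{Reduction}, it suffices to show that \(\Gamma_M\geq\Gamma_\theta\) on \([0,1]\). Write
\[
c=c_M,\qquad\beta=c(0),\qquad\lambda=2\min\{\beta,1-\beta\}\leq1.
\]

\noindent\emph{Step 1: a bound on the stakes.}
Call \(v=z_1-z_0\) the stake of a bet. Then \(\KL(p^{s,z}\|p)=J(sv)\), where \(J(t)=\kl(\pi e^{-t}/Z(t)\,\|\,\pi)\). The function \(J\) is strictly increasing in \(|t|\) on each side of \(0\), and \(J(t)\sim\pi(1-\pi)t^2/2\) as \(t\to0\).

Let \(S\) be the set of types in \((0,\theta)\) at which \(M\) is responsive and \(c\) is differentiable. It has full measure. By Proposition~\ref{Responsive}, each \(s\in S\) has two optimal bets at the prior, necessarily with different stakes. By Proposition~\ref{Entropy}, these stakes are \(v(s)>0\) and \(-\tilde v(s)<0\), with
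\begin{equation}
J(sv(s))=J(-s\tilde v(s))=-s^2c'(s).
\label{eq:stakes}
\end{equation}

The function \(v\) is nonincreasing on \(S\). Otherwise, take \(s_1<s_2\) with \(v(s_1)<v(s_2)\), and let \(z^1,z^2\) be the corresponding bets. By \eqref{eq:derivative}, \(U_s(p,z^1)-U_s(p,z^2)\) is strictly increasing in \(s\). But it is nonnegative at \(s_1\) and nonpositive at \(s_2\).

Thus \(v(s)\) increases to a limit \(v_0>0\) as \(s\to0^+\) in \(S\), and \eqref{eq:stakes} gives \(\tilde v(s)\to v_0\). The means of both bets tend to \(\beta\), so their payments in state \(1\) tend to \(\beta\pm(1-\pi)v_0\). Both limits lie in \([0,1]\). Hence \(\lambda>0\) and \(v(s)\leq v_0\leq\lambda w\). By \eqref{eq:stakes} and \eqref{eq:derivative}, for \(s\in S\),
\[
c'(s)\geq\frac{\partial U_s(p,\lambda b)}{\partial s}\geq\frac{\partial U_s(p,b)}{\partial s}.
\]
All three functions are Lipschitz, so
\[
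\delta(s):=c(s)-U_s(p,\lambda b)\qquad\text{and}\qquad\delta^*(s):=c(s)-c^*(s)
\]
are nondecreasing on \([0,\theta]\).

\medskip\noindent\emph{Step 2: the case \(\beta\geq1/2\).}
Here \(\delta^*\geq0\). For \(\omega\geq e^{-\theta w}\), \eqref{eq:certificate} gives
\[
\gamma_M(\omega)\geq\gamma_\theta(\omega)e^{\theta(\delta^*(\theta)-\delta^*(s))}\geq\gamma_\theta(\omega).
\]
Since \(c(\theta)\geq c^*(\theta)\), it follows that \(\Gamma_M(\omega)\geq\Gamma_\theta(\omega)\).

Next consider \(\omega=0\), and let \(\eta=(\beta-\frac12)/(1-\pi)\geq0\). Every \(z\in M\) has \(z_0\leq\beta/(1-\pi)=w+\eta\). The inequality \(\delta(\theta)\geq\delta(0)\) says that \(c(\theta)\) is at least the value to type \(\theta\) of the bet \(\lambda b+(\beta-\lambda/2)\mathbf 1=(1-w+\eta,1)\). With \(\xi=(1-\pi)e^{-\theta\eta}\), we obtain
\[
\Gamma_M(0)\geq\frac{\xi e^{-\theta w}+\pi e^{-\theta}}{\xi e^{-\theta(1-w)}+\pi e^{-\theta}}.
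\]
Since \(w\geq1-w\), this ratio is nonincreasing in \(\xi\). At \(\xi=1-\pi\) it equals \(\Gamma_\theta(0)\), so \(\Gamma_M(0)\geq\Gamma_\theta(0)\). On \([0,e^{-\theta w}]\), the function \(\Gamma_M\) is concave and \(\Gamma_\theta\) is affine, so the inequality holds throughout.

\medskip\noindent\emph{Step 3: the case \(\beta<1/2\).}
Here \(\delta(0)=0\), so \(\delta\geq0\). Let \(T=\lambda\theta\). The scaling identity \(U_s(p,\lambda z)=\lambda U_{\lambda s}(p,z)\) gives
\[
\theta c(\theta)=Tc^*(T)+\theta\delta(\theta),
\qquad
U_s(p,z/\lambda)\leq c^*(s)+\frac{\delta(s/\lambda)}\lambda\quad(z\in M,\ 0\leq s\leq T).
\]
Apply \eqref{eq:certificate} to type \(T\) and the vectors \(z/\lambda\). For \(\omega\geq e^{-Tw}\), this yields
\[
\gamma_M(\omega)\geq\gamma_T(\omega)e^{\theta(\delta(\theta)-\delta(s/\lambda))}\geq\gamma_T(\omega).
\]
We also have \(\gamma_M(0)\geq\gamma_T(0)\), because \(z_0\leq\beta/(1-\pi)=\lambda w\) on \(M\). Concavity and Lemma~\ref{Reply}(ii) extend the inequality to all \(\omega\). Therefore, for each fixed \(\omega\),
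\[
\Gamma_M(\omega)\geq N(T):=\gamma_T(\omega)+(1-\omega)\pi e^{Tc^*(T)-\theta}.
\]
Since \(N(\theta)=\Gamma_\theta(\omega)\), it remains to show that \(N\) is nonincreasing on \((0,\theta]\).

\medskip\noindent\emph{Step 4: monotonicity of \(N\).}
Now let \(T\) vary in \((0,\theta]\). By \eqref{eq:benchmark} and \(0\leq\mu\leq1/2\), the second term of \(N\) has derivative at most \((1-\omega)\pi y(T)/2\). The first term is Lipschitz in \(T\). Wherever it is differentiable, its derivative is \(-D(z,\omega)\) for any minimiser \(z\), where
\[
D(z,\omega)=e^{Tc^*(T)}\Bigl[(1-\pi)e^{-Tz_0}\bigl(z_0-\mu(T)\bigr)+\pi\omega e^{-Tz_1}\bigl(z_1-\mu(T)\bigr)\Bigr].
\]
It thus suffices to prove, for the minimisers in Lemma~\ref{Reply}, that
\begin{equation}
D(z,\omega)\geq\tfrac12(1-\omega)\pi y(T).
\label{eq:D}
\end{equation}

Suppose first that \(\omega=e^{-u}\geq e^{-Tw}\), and let \(z=a(s)\) with \((T-s)\alpha(s)=u\). The tilted mean of \(a(s)\) is \(\mu(s)\), so
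\[
D(z,\omega)=\gamma_T(\omega)\bigl(\mu(s)-\mu(T)\bigr)=\gamma_T(\omega)\,w\pi\bigl(y(s)-y(T)\bigr).
\]
Since \(a_0(s)\leq1\), equations \eqref{eq:gamma} and \eqref{eq:benchmark} give \(\gamma_T(\omega)\geq y(T)/y(s)\). Since \(u\leq(T-s)w\),
\[
y(s)-y(T)=y(s)\bigl(1-\pi y(T)\bigr)\bigl(1-e^{-(T-s)w}\bigr)\geq y(s)(1-\pi)(1-\omega).
\]
These bounds and \(w(1-\pi)=1/2\) prove \eqref{eq:D}.

For \(\omega\leq e^{-Tw}\), let \(z=a(0)\). Both sides of \eqref{eq:D} are affine in \(\omega\), and the endpoint \(e^{-Tw}\) is the case \(s=0\) above. At \(\omega=0\), using \(w\leq1\) and \(w-\mu(T)\geq w-\frac12=\pi w\),
\[
D(z,0)=(1-\pi)e^{Tc^*(T)-Tw}\bigl(w-\mu(T)\bigr)\geq(1-\pi)y(T)\pi w=\tfrac12\pi y(T).
\]
This proves \eqref{eq:D} and the theorem.
\end{proof}

\begin{corollary}[Bounded risk aversion]
With two states and any \(\bar\theta>0\), the menu \(M^*\) maximises \(\inf_{0\leq\theta\leq\bar\theta}R_\theta(M)\) over all menus \(M\).
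\end{corollary}

\begin{proof}
If the infimum is positive for \(M\), then \(M\) is responsive on \([0,\bar\theta]\), and Theorem~\ref{Dominance} applies to every type in this interval.
\end{proof}

\subsection{The Price of Private Risk Aversion}
\begin{theorem}[Optimal guarantee]
\label{Price}
With two states,
\[
\max_MR(M)=R(M^*)=\frac{\pi}{1-\pi}.
\]
\end{theorem}

\begin{proof}
For \(\theta>0\), write \(t=\theta w\) and \(y=y(\theta)=e^{-t}/Z(t)\). Since \(\theta(2w-1)=2\pi t\), Lemma~\ref{Reply}(ii) gives
\begin{equation}
\Gamma_\theta(0)=e^{-2\pi t}\,\frac{1-\pi+\pi e^{-(1-2\pi)t}}{Z(t)}.
\label{eq:full}
\end{equation}

\noindent\emph{Upper bound.}
Let \(F\) reveal the state. By Lemma~\ref{Reduction} and \eqref{eq:full}, as \(\theta\to\infty\),
\[
\I_\theta(M^*,F)=-\frac1\theta\log\Gamma_\theta(0)\longrightarrow2\pi w=\frac\pi{1-\pi},
\]
while \(\OPT_\theta(F)\to1\) by \eqref{eq:opt}. Hence \(R(M^*)\leq\pi/(1-\pi)\). A menu with \(R(M)>0\) is responsive at every type, so Theorem~\ref{Dominance} gives \(R(M)\leq R(M^*)\).

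\medskip\noindent\emph{Lower bound.}
We first show that
\begin{equation}
\Gamma_\theta(\omega)\leq\bigl(\omega+y(1-\omega)\bigr)^{2\pi}\qquad\text{for all }\omega\in[0,1].
\label{eq:power}
\end{equation}

Let \(\omega=e^{-u}\) with \(u\leq t\). Take \(s\) as in Lemma~\ref{Reply}(i), and put \(t'=sw\). Substituting \(a_0(s)=\mu(s)+\rho(s)\alpha(s)\) into \eqref{eq:gamma} gives
\begin{align*}
\log\gamma_\theta(\omega)+\log Z(t)
&=\log Z(t')-(t-t')\pi y(s)-\rho(s)u\\
&\leq\log Z(t')-(t-u-t')\pi y(s)-2\pi u\\
&\leq\log Z(t-u)-2\pi u.
\end{align*}
The first inequality is Lemma~\ref{Against}(i). The second holds because \(\log Z\) is convex, with slope \(-\pi y(s)\) at \(t'\).

Put \(\xi=y(1-\omega)/\omega\). Then \(Z(t-u)/Z(t)=1+\pi\xi\), and so
\[
\Gamma_\theta(\omega)\leq\omega^{2\pi}\bigl[1+\pi\xi(1+\omega^{1-2\pi})\bigr].
\]
Since \(u\leq t\), we have \(y\leq\omega/Z(u)\). Since \(\pi\leq1/2\), we have \(Z(u)\geq(1+\omega)/2\). Together these give \(1+\xi/2\leq2/(1+\omega)\). By convexity of \(v\mapsto(1+v)^{2\pi-1}\) and concavity of \(v\mapsto v^{1-2\pi}\),
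\[
(1+\xi)^{2\pi}-1
\geq2\pi\xi\Bigl(1+\frac\xi2\Bigr)^{2\pi-1}
\geq2\pi\xi\Bigl(\frac{1+\omega}2\Bigr)^{1-2\pi}
\geq\pi\xi(1+\omega^{1-2\pi}).
\]
This proves \eqref{eq:power} on \([e^{-t},1]\).

Jensen's inequality gives \(1-\pi+\pi e^{-(1-2\pi)t}\leq Z(t)^{1-2\pi}\), so \eqref{eq:full} yields \(\Gamma_\theta(0)\leq y^{2\pi}\). On \([0,e^{-t}]\), the left-hand side of \eqref{eq:power} is affine and the right-hand side is concave. Hence \eqref{eq:power} holds everywhere.

We now compare with \eqref{eq:opt}. Let \(n=2(1-\pi)\geq1\), so that \(nt=\theta\) and \(n\pi\leq1-\pi\). By Bernoulli's inequality and \(t\leq\theta\),
\[
y^{-n}=e^\theta Z(t)^n\geq e^\theta\bigl[1-n\pi(1-e^{-t})\bigr]\geq e^\theta\bigl[1-(1-\pi)(1-e^{-\theta})\bigr]=\frac1\nu.
\]
Convexity of the \(n\)-th power then gives \((\tau+y(1-\tau))^n\leq\tau+\nu(1-\tau)\). Finally, apply Lemma~\ref{Reduction}, and then Jensen's inequality under the probability measure \(\ell_0\,dF\):
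\[
e^{-\theta\I_\theta(M^*,F)}\leq\Gamma_\theta(\tau)
\leq\bigl(\tau+y(1-\tau)\bigr)^{2\pi}
\leq\bigl(\tau+\nu(1-\tau)\bigr)^{\pi/(1-\pi)}.
\]
Thus \(\I_\theta(M^*,F)\geq\frac\pi{1-\pi}\OPT_\theta(F)\) for all \(\theta>0\). At \(\theta=0\), the menu \(M^*\) is exactly optimal.
\end{proof}

\begin{remark}
The restriction to deterministic payments is essential. By \citet[Proposition~3.7]{LiuSaona2026}, the optimal payments for every type are the certainty equivalents of one fixed family of lotteries over \(\{0,1\}\). A principal who can commit to those lotteries therefore loses nothing. Theorem~\ref{Price} shows that, in the binary model, this ability improves the guarantee by a factor of exactly \((1-\pi)/\pi\).
\end{remark}

\section{Menus with Nonbinary States}
\label{sec:multi}
We return to an arbitrary finite state space. The comparison is now with a principal who can tailor the menu to the signal as well as to the type. For a lower bound, it is enough to let the agent bet against the state whose probability has fallen most in proportion.

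\begin{theorem}[Guarantee with finitely many states]
\label{Multi}
For every finite state space and every prior with full support, the menu \eqref{eq:menu} satisfies \(R(M^*)\geq\pi/2\).
\end{theorem}

\begin{proof}
By continuity at \(0\), it suffices to treat \(\theta>0\). Write \(t=\theta w\) and \(y=y(\theta)\). For a belief \(q\), let \(\omega=\min_x\ell_x\in[0,1]\).

\medskip\noindent\emph{Step 1: a bound for every menu.}
For any bet in any menu \(M\), the vector \(A_x=e^{\theta(c_M(\theta)-z_x)}\) satisfies \(p\cdot A\geq1\) and \(A_x\geq e^{-\theta}\). Hence
\[
q\cdot A=\omega\,p\cdot A+\sum_xp_x(\ell_x-\omega)A_x\geq\omega+(1-\omega)e^{-\theta}.
\]
By \eqref{eq:loss}, \(e^{-\theta\OPT_\theta(F)}\geq\tau+(1-\tau)e^{-\theta}\).

\medskip\noindent\emph{Step 2: a bound for \(M^*\).}
We show that
\begin{equation}
G_{M^*}(q)\leq\bigl(\omega+y(1-\omega)\bigr)^\pi.
\label{eq:multi}
\end{equation}
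Choose \(x\) with \(\ell_x=\omega\), put \(P=p_x\), and consider the bets \(a(s)\) against \(x\). Their values depend on \(q\) only through \(q_x=P\omega\). Define \(\omega_0\in(0,1)\) by \(\logit P-\logit(P\omega_0)=\theta\alpha(0)\).

Suppose first that \(\omega\geq\omega_0\). Take \(s\) from Lemma~\ref{Against}(ii), and write \(\rho=\rho(s)\), \(y'=y(s)\) and \(L=\log(1/\omega)\). Applying \eqref{eq:gibbs} to the partition into \(x\) and its complement gives
\[
\theta U_\theta(q,a(s))=\theta\mu(s)+\kl(\rho\|P\omega)
=\theta\mu(s)+\kappa(s)+\rho L-(1-\rho)\log\frac{1-P\omega}{1-P}.
\]
Since \(\rho\geq P\) and \(\log v\leq v-1\), the last two terms sum to at least
\[
\rho L-P(1-\omega)=(\rho-P)L+P(L-1+\omega)\geq\pi(1-y')L+\pi(L-1+\omega),
\]
where we used Lemma~\ref{Against}(i) and \(L\geq1-\omega\). Applying \eqref{eq:gibbs} to \(b\), with \(r=p^{s,b}\), gives
\[
\theta\mu(s)+\kappa(s)-\theta c^*(\theta)=\kl(\pi y'\|\pi y)\geq\pi\Bigl(y'\log\frac{y'}y-y'+y\Bigr).
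\]
Therefore \(\theta\bigl(U_\theta(q,a(s))-c^*(\theta)\bigr)\geq\pi\Phi(y')\), where
\[
\Phi(v)=v\log\frac vy-v+y+(2-v)L-1+\omega.
\]
We need \(\Phi(v)+\log(\omega+y(1-\omega))\geq0\) on \((0,1]\). The function \(\Phi\) is convex, and its minimum on this interval is at \(v=\min\{1,y/\omega\}\).

If \(y\geq\omega\), the required inequality is \(\log(1+\zeta)\geq2-y-\omega\), where \(\zeta=1/y+1/\omega-2\geq0\). It holds because \(y+\omega\geq4/(2+\zeta)\) and \(\log(1+\zeta)\geq2\zeta/(2+\zeta)\).

If \(y\leq\omega\), the required inequality is
\[
2L-(1-\omega)\Bigl(1+\frac y\omega\Bigr)+\log\bigl(\omega+y(1-\omega)\bigr)\geq0.
\]
The left-hand side is concave in \(y\). At \(y=0\) it equals \(L-1+\omega\geq0\), and at \(y=\omega\) it is nonnegative by the previous case. This proves \eqref{eq:multi} for \(\omega\geq\omega_0\).

For \(\omega\leq\omega_0\), use \(a(0)\). The quantity \(e^{\theta(c^*(\theta)-U_\theta(q,a(0)))}\) is affine in \(\omega\), and the right-hand side of \eqref{eq:multi} is concave, so it suffices to check the endpoints. The endpoint \(\omega_0\) is the case \(s=0\) above. At \(\omega=0\), the bet pays \(\frac12+P\alpha(0)\geq\frac12+\pi w=w\) for sure. The quantity is then at most
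\[
e^{\theta c^*(\theta)-\theta w}=\frac{e^{-2\pi t}}{Z(t)}\leq\frac{e^{-\pi t}}{Z(t)^\pi}=y^\pi,
\]
because \(Z(t)^{1-\pi}\geq Z(t)\geq e^{-\pi t}\). This proves \eqref{eq:multi}.

\medskip\noindent\emph{Step 3: comparison.}
We have \(1/y=(1-\pi)e^t+\pi\geq e^{(1-\pi)t}=e^{\theta/2}\). By \eqref{eq:multi}, Jensen's inequality, convexity of the square, and Step~1,
\[
e^{-\theta\I_\theta(M^*,F)}\leq\bigl(\tau+y(1-\tau)\bigr)^\pi
\leq\bigl(\tau+e^{-\theta}(1-\tau)\bigr)^{\pi/2}
\leq e^{-\theta\pi\OPT_\theta(F)/2}.\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
One menu of bounded deterministic bets gives every CARA type a fixed fraction of its optimal incentive to acquire any signal. With two states, this menu is best for all types among those that do so, and the fraction is the prior odds of the less likely state.

Three questions remain open. The first is the best guarantee with three or more states, where we have only a lower bound. The second concerns coefficients that are known to be bounded away from zero, since the proof of Theorem~\ref{Dominance} uses nearly risk-neutral types. The third is how much better a principal can do if she does not know the coefficient but may tailor the menu to the signal.

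\end{document}
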